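# Sharp Superconvergence, Uniform in the Time Horizon, of Splitting Positive Definite Mixed Methods for Pseudo-Hyperbolic Integro-Differential Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study semidiscrete splitting positive definite mixed methods with Raviart–Thomas elements of order $k\ge0$ for a control problem with an integral constraint and an exponentially unstable state equation. The meshes are shape-regular and may be unstructured. We treat convex polytopes ($k=0$), boxes (any $k$), and Lipschitz polygons with graded meshes (any $k$). The flux target is assumed tangential, and it and the initial values are suitably projected. For data of smoothness $s\in[0,k+2]$ in the scale of the Neumann Laplacian, the error of the recovered control is at most $Ch^s\min\{1,he^{\gamma T}\}^{\min\{2,\,k+1,\,k+2-s\}}$, where $\gamma=(\sqrt5-1)/2$ and $C$ is independent of $h$ and of the horizon $T$. For $s=k+2$ this gives order $k+2$ at every instant, uniformly in $T$. We prove a matching lower bound for $T\ge1$ on fine meshes that are quasi-uniform in some interior ball.

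**Keywords:** *pseudo-hyperbolic integro-differential equations, optimal control, splitting positive definite mixed methods, superconvergence, long time horizons, lower bounds.*

## 1. INTRODUCTION

Mixed methods are well suited to control problems whose cost involves the gradient of the state. Following the work of Meyer and Rösch [1] on conforming elements, superconvergence was established for mixed approximations of elliptic control problems, both of lowest order [2] and of order one [3]. Peralta and Kunisch [4] analyzed mixed methods with postprocessing for the control of the wave equation.

Splitting positive definite mixed methods, introduced by Yang [5], compute the flux and the scalar unknown from two separate symmetric systems. They were applied to elliptic control in [6] and to parabolic control in [7]. Xu [8] applied them to the problem

$$\min_{u\in K}\ \frac12\int_0^T\big(\|\boldsymbol p-\boldsymbol p_d\|^2+\|y-y_d\|^2+\|u\|^2\big)\,dt,\tag{1.1}$$

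$$y_{tt}-\operatorname{div}\boldsymbol p-\operatorname{div}\boldsymbol p_t+\int_0^t\operatorname{div}\boldsymbol p(s)\,ds=f+u,\quad \boldsymbol p=\nabla y\quad\text{in }\Omega\times J,\tag{1.2}$$

$$\boldsymbol p\cdot\boldsymbol n=0\ \text{ on }\partial\Omega\times J,\qquad y(0)=y_0,\quad y_t(0)=y_1,\tag{1.3}$$

where $J=[0,T]$ and $K=\{u\in L^2(J;L^2(\Omega)):\int_0^T\int_\Omega u\ge0\}$. Here we take $\Omega\subset\mathbf R^d$, $d\ge2$, to be a bounded connected Lipschitz polytope.

The main result of [8], Theorem 4.1, states that $\|u-G_hu_h\|_{L^2(L^2)}\le Ch^2$, where $G_h$ is a recovery operator. It concerns lowest order elements on planar rectangular meshes and assumes unspecified smoothness of the solution. Its constant comes from Gronwall's lemma and grows at least exponentially with $T$. Indeed, every nonconstant spatial mode of (1.2) is unstable, and the growth rates accumulate at $\gamma=(\sqrt5-1)/2$. We know of no sharper result for this problem.

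We determine the worst-case error as a function of the mesh size, the horizon, and the smoothness $s$ of the data. For elements of order $k$ it is

$$\mathcal R_s(h,T)=h^s\min\{1,he^{\gamma T}\}^{\nu},\qquad \nu=\min\{2,\ k+1,\ k+2-s\},\qquad 0\le s\le k+2.\tag{1.4}$$

The upper bound (Theorem 4.1) holds in $H^1(L^2)$ and pointwise in time, on shape-regular meshes, in three settings: convex polytopes with $k=0$, boxes, and polygons with graded meshes. It assumes $\boldsymbol p_d\cdot\boldsymbol n=0$ and smoothness of the data only, measured by powers of the Neumann Laplacian. The lower bound (Theorem 5.1) holds for $T\ge1$ and small $h$, if the meshes are quasi-uniform in some ball.

Thus $s=k+2$ gives order $k+2$ with a constant independent of $T$, despite the instability. For $k=0$ and fixed $T$, second order holds exactly when $s\ge1$. For $1\le s\le2$ its best constant is of size $e^{(2-s)\gamma T}$.

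These statements refer to the scheme of [8] with different projections of $y_0$, $y_1$, and $\boldsymbol p_d$. The two schemes coincide when these three data vanish. Theorem 4.2 bounds their difference and treats smooth solutions with arbitrary $\boldsymbol p_d\cdot\boldsymbol n$. In particular, it contains the estimate of [8], in a stronger norm and with polynomial dependence on $T$.

Several tools come from earlier work. The mixed elliptic projection and its duality analysis are classical [9, 10]. Führer [11] discusses the extra smoothness of the load that lowest order postprocessing requires. For recovery operators see [11–14]. The use of exponential weights to obtain horizon-independent bounds is taken from Grüne, Schaller, and Schiela [15], who assume stabilizability and detectability. Here there are infinitely many unstable modes, on which the control acts more and more weakly. We therefore argue directly, with weights that take equal values at $0$ and $T$.

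Let $A=-\Delta$ be the Neumann Laplacian in $L^2(\Omega)$, and let $\dot H^s=D((I+A)^{s/2})$ with norm $|v|_s=\|(I+A)^{s/2}v\|$. Thus $\dot H^1=H^1(\Omega)$, and $v\in\dot H^2$ satisfies $\nabla v\cdot\boldsymbol n=0$. The norm of $H^m(\Omega)$ is $\|\cdot\|_m$, and $L^2(X)$ abbreviates $L^2(J;X)$. We put $E=e^{\gamma T}$ and

$$Bv=v_t+v-\int_0^tv\,ds,\qquad B^*v=-v_t+v-\int_t^Tv\,ds.$$

The positive constants $C$ and $c$ never depend on $h$, $T$, or the data.

Section 2 presents the schemes, and Section 3 gives a priori estimates that are uniform in $T$. Superconvergence is proved in Section 4 and its sharpness in Section 5.

## 2. MIXED METHODS FOR OPTIMAL CONTROL PROBLEMS

Set $\boldsymbol Y=H(\operatorname{div};\Omega)\cap L^{2+2/d}(\Omega)^d$ and $Z=\{v\in H^1(\Omega):\nabla v\in\boldsymbol Y\}$, so that $H^2(\Omega)\subset Z$. Throughout, we assume

$$f,y_d\in L^2(L^2),\qquad \boldsymbol p_d\in L^2(\boldsymbol Y),\qquad y_0,y_1\in\dot H^2\cap Z.$$

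The state equation reads $y_{tt}+ABy=f+u$. It is uniquely solvable by eigenfunction expansion (see Lemma 3.1), and the strictly convex problem (1.1) has a unique solution.

Let $\mathcal T_h$ be a conforming shape-regular mesh of simplices, or of axis-parallel boxes, with diameters $h_\tau\le h\le1$. Let $\boldsymbol V_h\times W_h\subset H_0(\operatorname{div};\Omega)\times L^2(\Omega)$ be the Raviart–Thomas pair of order $k$, and let $W_h^0$ consist of the mean-free functions in $W_h$. We write $P_h$ for the $L^2$ projection onto $W_h$ and $\Pi_h$ for the canonical Raviart–Thomas interpolation. The latter is defined on $\boldsymbol Y$, preserves vanishing normal traces, and satisfies $\operatorname{div}\Pi_h=P_h\operatorname{div}$ [16, Ch. III].

Define $\nabla_h:W_h\to\boldsymbol V_h$ and $A_h:W_h\to W_h$ by

$$(\nabla_hw_h,\boldsymbol v_h)=-(w_h,\operatorname{div}\boldsymbol v_h)\quad\forall\boldsymbol v_h\in\boldsymbol V_h,\qquad A_h=-\operatorname{div}\nabla_h.$$

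By the Poincaré inequality and the discrete inf-sup condition [16], the eigenvalues of $A$ and $A_h$ on mean-free functions are bounded below by some $\lambda_*>0$ independent of $h$.

For $\boldsymbol\xi\in\boldsymbol Y$, define $D_h\boldsymbol\xi\in W_h^0$ by

$$(D_h\boldsymbol\xi,A_hw_h)=(\Pi_h\boldsymbol\xi-\boldsymbol\xi,\nabla_hw_h)\quad\forall w_h\in W_h.\tag{2.1}$$

For $v\in Z$ put $\rho v=D_h\nabla v$ and $R_hv=P_hv+\rho v$. Since $(\nabla v,\nabla_hw_h)=(P_hv,A_hw_h)$, we have

$$(A_hR_hv,w_h)=(\Pi_h\nabla v,\nabla_hw_h)\quad\forall w_h\in W_h.\tag{2.2}$$

If also $v\in\dot H^2$, then $A_hR_hv=P_hAv$, so $R_h$ is the usual mixed elliptic projection.

The discrete problem is to minimize

$$\frac12\int_0^T\big(\|\boldsymbol p_h-\boldsymbol p_{d,h}\|^2+\|y_h-y_d\|^2+\|u_h\|^2\big)\,dt$$

over $u_h\in K\cap L^2(W_h)$, where $(\boldsymbol p_h,y_h)\in H^2(\boldsymbol V_h\times W_h)$ satisfies

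$$(\boldsymbol p_{htt},\boldsymbol v_h)+(B\operatorname{div}\boldsymbol p_h,\operatorname{div}\boldsymbol v_h)=-(f+u_h,\operatorname{div}\boldsymbol v_h)\quad\forall\boldsymbol v_h\in\boldsymbol V_h,\tag{2.3}$$

$$(y_{htt},w_h)-(B\operatorname{div}\boldsymbol p_h,w_h)=(f+u_h,w_h)\quad\forall w_h\in W_h.\tag{2.4}$$

We consider two choices of discrete data ($i=0,1$):

$$\boldsymbol p_{d,h}=\Pi_h\boldsymbol p_d,\qquad \partial_t^iy_h(0)=R_hy_i,\qquad\partial_t^i\boldsymbol p_h(0)=\nabla_hR_hy_i;\tag{2.5}$$

$$\boldsymbol p_{d,h}=\boldsymbol p_d,\qquad \partial_t^iy_h(0)=P_hy_i,\qquad\partial_t^i\boldsymbol p_h(0)=\Pi_h\nabla y_i.\tag{2.6}$$

The solution for (2.5) is denoted by $(\boldsymbol p_h,y_h,u_h)$. The choice (2.6) is that of [8], and its solution is denoted by $(\hat{\boldsymbol p}_h,\hat y_h,\hat u_h)$.

**Lemma 2.1.** *The spatial means of $u$, $u_h$, and $\hat u_h$ coincide, and so do those of $y$ and $y_h$. The mean-free parts of the solutions are the solutions corresponding to the mean-free parts of $f,y_d,y_0,y_1$. For mean-free data,*

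$$y_{tt}+ABy-u=f,\qquad u_{tt}+AB^*u+(I+A)y=g,\qquad u(T)=u_t(T)=0,\tag{2.7}$$

$$y_{htt}+A_hBy_h-u_h=P_hf,\qquad u_{htt}+A_hB^*u_h+(I+A_h)y_h=g_h,\qquad u_h(T)=u_{ht}(T)=0.\tag{2.8}$$

*Here $\langle g,v\rangle=(y_d,v)+(\boldsymbol p_d,\nabla v)$ for $v\in H^1(\Omega)$, and $(g_h,w_h)=(y_d,w_h)+(\Pi_h\boldsymbol p_d,\nabla_hw_h)$. Moreover, $\hat u_h$ is the control obtained from (2.8), with the initial values (2.5), when $g_h$ is replaced by*

$$g_h+\rho y_0+t\rho y_1-A_hD_h\boldsymbol p_d.\tag{2.9}$$

**Proof.** Adding (2.3) to (2.4) with $w_h=\operatorname{div}\boldsymbol v_h$ gives $(\boldsymbol p_h-\nabla_hy_h)_{tt}=0$. For (2.5) it follows that $\boldsymbol p_h=\nabla_hy_h$.

For (2.6), put $\tilde y_h=\hat y_h+\rho y_0+t\rho y_1$. Then

$$\hat{\boldsymbol p}_h-\nabla_h\tilde y_h=\sum_{i=0}^1t^i(\Pi_h\nabla y_i-\nabla_hR_hy_i).$$

This field is independent of the control and divergence-free, hence orthogonal to $\nabla_hW_h$. So $\tilde y_h$ satisfies the same state equation and initial conditions as $y_h$. Up to an additive constant, the cost is that of (2.5) with targets $\boldsymbol p_d$ and $y_d+\rho y_0+t\rho y_1$.

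Each of the three problems splits into independent problems for the mean and for the mean-free part. The mean satisfies $\bar y''=\bar f+\bar u$, with the same cost, initial values, and constraint in all three cases. The mean-free part is unconstrained. Its Euler equations are (2.7) or (2.8), and (2.9) follows from (2.1). □

Removing the means changes none of the errors estimated below and increases none of the norms. Hence all proofs are carried out for mean-free data, on which the solutions depend linearly. If $\boldsymbol p_d\cdot\boldsymbol n=0$, then $g=y_d-\operatorname{div}\boldsymbol p_d$ and $g_h=P_hg$.

## 3. A PRIORI ERROR ESTIMATES

We begin with a single mode. Let $\lambda\ge\lambda_*$ and $\Lambda=1+\lambda$. Constants are independent of $\lambda$, and norms of scalar functions are taken in $L^2(J)$. Put $Lv=v''+\lambda Bv$ and $L^*v=v''+\lambda B^*v$.

Let $S\phi$ be the solution of $Lv=\phi$, $v(0)=v'(0)=0$. The adjoint $S^*\psi$ solves $L^*v=\psi$, $v(T)=v'(T)=0$. The reflection $t\mapsto T-t$ exchanges $S,B$ with $S^*,B^*$.

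We have $Lv=\mathcal P(\partial_t)\int_0^tv$, where

$$\mathcal P(z)=z^3+\lambda(z^2+z-1)=(z-\sigma)\mathcal Q(z),\qquad \mathcal Q(z)=z^2+(\lambda+\sigma)z+\lambda/\sigma.$$

The root $\sigma\in(0,\gamma)$ is determined by $\lambda(\gamma-\sigma)(1+\gamma+\sigma)=\sigma^3$. It increases with $\lambda$, so

$$0<\sigma_*\le\sigma<\gamma,\qquad \gamma-\sigma\le1/\lambda,\tag{3.1}$$

where $\sigma_*$ is its value at $\lambda_*$.

Let $j$ solve $\mathcal Q(\partial_t)j=0$, $j(0)=0$, $j'(0)=1$. There is a $\delta_0\in(0,\frac12\min\{\sigma_*,\lambda_*\}]$ such that

$$\int_0^\infty e^{\delta_0t}\big(\lambda|j|+\lambda|j'|+|j''|\big)\,dt\le C.\tag{3.2}$$

For large $\lambda$ this follows from $j=(e^{-r_1t}-e^{-r_2t})/(r_2-r_1)$, where $r_1\to1/\gamma$ and $r_2/\lambda\to1$. For $\lambda$ in a compact interval it holds because the roots of $\mathcal Q$ stay in a compact subset of the open left half-plane.

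Next,

$$\frac z{\mathcal P(z)}=\frac a{z-\sigma}+\frac{b-az}{\mathcal Q(z)},\qquad 0<a=\frac\sigma{\mathcal Q(\sigma)}\le\frac1\lambda,\qquad 0<b=\frac\lambda{\sigma\mathcal Q(\sigma)}\le1.$$

With $e_\pm(t)=e^{\pm\sigma t}$, this gives

$$S\phi=S_0\phi+a(\phi,e_-)e_+,\qquad (S_0\phi)(t)=\int_0^Tj_0(t-s)\phi(s)\,ds,\tag{3.3}$$

where $j_0=bj-aj'$ for $t>0$ and $j_0=-ae^{\sigma t}$ for $t<0$. By (3.2),

$$\int_{\mathbf R}e^{\delta_0|t|}|j_0(t)|\,dt\le C/\lambda.\tag{3.4}$$

Call a positive Lipschitz function $\omega$ on $J$ an *admissible weight* if

$$|(\ln\omega)'|\le\delta,\qquad\omega(0)=\omega(T).$$

The number $\delta\in(0,\delta_0]$ depends only on $\lambda_*$ and is fixed in Lemma 3.2. We write $\|v\|_\omega=\|\omega v\|$ and $\|v\|_{1,\omega}^2=\|v\|_\omega^2+\|v'\|_\omega^2$, and define $L^2_\omega(X)$ and $H^1_\omega(X)$ accordingly. Constants never depend on $\omega$. By Young's inequality, convolution with a kernel $\chi$ has norm at most $\int e^{\delta|t|}|\chi|\,dt$ with respect to $\|\cdot\|_\omega$.

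**Lemma 3.1.** *If $v=S\phi$, then*

$$\lambda\|v\|_\omega\le CE\|\phi\|_\omega,\qquad\|v'\|_\omega\le\|v\|_\omega+C\lambda^{-1}\|\phi\|_\omega,\qquad\lambda\|Bv\|_\omega\le C(\|\phi\|_\omega+\|v\|_\omega).$$

*The same holds with $S^*$ and $B^*$ in place of $S$ and $B$.*

**Proof.** We have $\omega(t)\le\omega(T)e^{\delta(T-t)}$ and $\omega(t)^{-1}\le\omega(0)^{-1}e^{\delta t}$. Since $\omega(0)=\omega(T)$, it follows that $\|\omega e_+\|\,\|\omega^{-1}e_-\|\le Ce^{\sigma T}$. The first bound now follows from (3.3) and (3.4).

The second follows from $v'-\sigma v=j'*\phi$ and (3.2). For the third, $w=Bv$ satisfies $w'+\lambda w=\phi+v'-v$ and $w(0)=0$. Hence $\lambda\|w\|_\omega\le2\|\phi+v'-v\|_\omega$, and the second bound applies. Reflection in time gives the last assertion. □

The scalar form of (2.7) and (2.8), with zero initial values, is

$$y=S(f+u),\qquad u=S^*(g-\Lambda y).\tag{3.5}$$

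It is uniquely solvable because $I+\Lambda S^*S$ is positive definite. The next lemma is the basis of the paper.

**Lemma 3.2.** *Put $\kappa=\min\{1,E\Lambda^{-1/2}\}$ and $N=\kappa\|f\|_\omega+\Lambda^{-1/2}\|g\|_\omega$. If $\delta$ is small enough, the solution of (3.5) satisfies*

$$\|u\|_{1,\omega}\le C\kappa N,\qquad\|y\|_{1,\omega}+\|B^*u\|_\omega\le C\Lambda^{-1/2}N.\tag{3.6}$$

**Proof.** Normalize $\omega(0)=\omega(T)=1$. Put $\phi=f+u$, $\psi=g-\Lambda y$, and

$$X^2=\|u\|_\omega^2+\Lambda\|y\|_\omega^2,\qquad N_0=\|f\|_\omega+\Lambda^{-1/2}\|g\|_\omega.$$

We first show that $X\le CN_0$.

By (3.3), $y=S_0\phi+y^\sharp$ and $u=S_0^*\psi+u^\sharp$, where $y^\sharp=a(\phi,e_-)e_+$ and $u^\sharp=a(\psi,e_+)e_-$. Since $(\phi,u^\sharp)=(y^\sharp,\psi)$,

$$\begin{aligned}(\omega^2\phi,u)-(\omega^2y,\psi)={}&\int_0^T\!\!\int_0^T j_0(t-s)\big(\omega(s)^2-\omega(t)^2\big)\phi(s)\psi(t)\,ds\,dt\\&+((\omega^2-1)\phi,u^\sharp)-((\omega^2-1)y^\sharp,\psi).\end{aligned}\tag{3.7}$$

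We have

$$|\omega(s)^2-\omega(t)^2|\le2\sinh(\delta|t-s|)\,\omega(s)\omega(t)\le(\delta/\delta_0)e^{\delta_0|t-s|}\omega(s)\omega(t).$$

By (3.4), the double integral is therefore at most $C\delta\lambda^{-1}\|\phi\|_\omega\|\psi\|_\omega$ in modulus.

Taking $s=0$ in the same inequality gives $|\omega-\omega^{-1}|\le(\delta/\delta_0)e^{\delta_0t}$. Hence

$$\|(\omega-\omega^{-1})e_-\|\le C\delta\min\{1,T\}^{1/2}\le C\delta\|e_-\|_\omega.$$

By reflection, $\|(\omega-\omega^{-1})e_+\|\le C\delta\|e_+\|_\omega$. Also, by (3.4),

$$\|u^\sharp\|_\omega\le\|u\|_\omega+C\lambda^{-1}\|\psi\|_\omega,\qquad\|y^\sharp\|_\omega\le\|y\|_\omega+C\lambda^{-1}\|\phi\|_\omega.$$

Since $\|\phi\|_\omega\le N_0+X$ and $\|\psi\|_\omega\le\Lambda^{1/2}(N_0+X)$, the right side of (3.7) is bounded by

$$C\delta\big(\lambda^{-1}\|\phi\|_\omega\|\psi\|_\omega+\|\phi\|_\omega\|u\|_\omega+\|y\|_\omega\|\psi\|_\omega\big)\le C\delta(N_0+X)^2.$$

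The left side equals $X^2+(\omega^2f,u)-(\omega^2y,g)\ge X^2-N_0X$. Fixing $\delta$ small, we obtain $X\le CN_0$.

If $g=0$, Lemma 3.1 gives in addition $\Lambda^{1/2}\|y\|_\omega\le CE\Lambda^{-1/2}\|f+u\|_\omega\le CE\Lambda^{-1/2}\|f\|_\omega$. Treating $f$ and $g$ separately, we find in general that $\Lambda^{1/2}\|y\|_\omega\le CN$. Consequently $\|\psi\|_\omega\le C\Lambda^{1/2}N$.

If $\kappa<1$, Lemma 3.1 applied to $u=S^*\psi$ yields $\|u\|_\omega\le C\kappa N$. If $\kappa=1$, the same bound follows from $X\le CN_0$. Finally, $\kappa\ge\Lambda^{-1/2}$, so $\|\phi\|_\omega\le C\Lambda^{1/2}N$. The bounds for $y'$, $u'$, and $B^*u$ now follow from Lemma 3.1. □

**Lemma 3.3.** *Let $f=f_0+f_1'$ and $g=g_0+g_1'$ in (3.5), where $f_1,g_1\in H^1(J)$ and $f_1(0)=g_1(T)=0$. Then*

$$\|u\|_{1,\omega}+\|y\|_{1,\omega}\le C\big(\|f_0\|_\omega+\|f_1\|_\omega+\Lambda^{-1/2}\|g_0\|_\omega+\|g_1\|_\omega\big).$$

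**Proof.** Put $v=j'*f_1$, so that $v'=f_1+j''*f_1$. Then $v(0)=v'(0)=0$ and

$$Lv=\mathcal P(\partial_t)(j*f_1)=f_1'-\sigma f_1.$$

By (3.2), $\lambda\|v\|_\omega+\|v'\|_\omega\le C\|f_1\|_\omega$. Reflection gives a function $w$ with $w(T)=w'(T)=0$, $L^*w=g_1'+\sigma g_1$, and $\lambda\|w\|_\omega+\|w'\|_\omega\le C\|g_1\|_\omega$.

The pair $(y-v,u-w)$ solves (3.5) with data $f_0+\sigma f_1+w$ and $g_0-\sigma g_1-\Lambda v$. Apply Lemma 3.2. □

We return to the control problem. When $\boldsymbol p_d\cdot\boldsymbol n=0$, we set $g=y_d-\operatorname{div}\boldsymbol p_d$ and

$$M_s^\omega=\|f\|_{L^2_\omega(\dot H^s)}+\|g\|_{L^2_\omega(\dot H^s)}+\omega(0)\big(|y_0|_{s+2}+|y_1|_{s+2}\big).$$

**Lemma 3.4.** *Let the data be mean-free, $\boldsymbol p_d\cdot\boldsymbol n=0$, $s\ge0$, and $0\le\vartheta\le1$. Then*

$$\|u\|_{H^1_\omega(\dot H^{s+2\vartheta})}+\|y\|_{H^1_\omega(\dot H^{s+2\vartheta})}\le CE^{2\vartheta}M_s^\omega,\tag{3.8}$$

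$$\|y\|_{H^1_\omega(\dot H^{s+1+\vartheta})}+\|B^*u\|_{L^2_\omega(\dot H^{s+1+\vartheta})}\le CE^{\vartheta}M_s^\omega,\tag{3.9}$$

$$\|u_h\|_{H^1_\omega(L^2)}+\|y_h\|_{H^1_\omega(L^2)}\le CM_0^\omega.\tag{3.10}$$

*For $\vartheta=0$ and $s\ge1$, the norm of $g$ in (3.8) and (3.9) may be taken in $L^2_\omega(\dot H^{s-1})$.*

**Proof.** Fix smooth functions $\zeta_0,\zeta_1$ that vanish for $t\ge1$, have $\int_0^1\zeta_i=0$, and satisfy $\zeta_0(0)=\zeta_1'(0)=1$ and $\zeta_0'(0)=\zeta_1(0)=0$. Then $B\zeta_i$ also vanishes for $t\ge1$.

With $Y=\zeta_0y_0+\zeta_1y_1$, the pair $(y-Y,u)$ solves (2.7) with zero initial values and data $f-Y_{tt}-ABY$ and $g-(I+A)Y$. The $L^2_\omega(\dot H^s)$ norms of these data, and the $H^1_\omega(\dot H^{s+2})$ norm of $Y$, are at most $CM_s^\omega$.

Expand in eigenfunctions of $A$ and apply (3.6). Since $\Lambda^{-1/2}\le\kappa\le E^\vartheta\Lambda^{-\vartheta/2}$ and $N\le\kappa(\|f\|_\omega+\|g\|_\omega)$, we obtain (3.8) and (3.9). For the last assertion use $N\le\|f\|_\omega+\Lambda^{-1/2}\|g\|_\omega$ instead.

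The proof of (3.10) is the same, with $A_h$ and $R_hy_i$ in place of $A$ and $y_i$, because $\|A_hR_hy_i\|\le\|Ay_i\|$. □

**Theorem 3.1.** *Assume $y,u\in H^2(Z)$. Let $\rho=\rho_1+\rho_2$ be any splitting into bounded linear maps $Z\to W_h^0$. Then, for every admissible weight,*

$$\begin{aligned}&\|P_hu-u_h\|_{H^1_\omega(L^2)}+\|P_hy-y_h\|_{H^1_\omega(L^2)}\\&\qquad\le C\big(\|\rho y\|_{H^1_\omega(L^2)}+\|\rho_1u\|_{H^1_\omega(L^2)}+\|\nabla_h\rho_2B^*u\|_{L^2_\omega(L^2)}+\omega(0)\|\rho y_1\|\big).\end{aligned}\tag{3.11}$$

*The constant depends only on $\lambda_*$.*

**Proof.** By (2.7), the field $\boldsymbol\xi=\nabla(B^*u+y)-\boldsymbol p_d$ has zero normal trace and divergence $u_{tt}+y-y_d$. Hence $(u_{tt}+y-y_d,w_h)=-(\Pi_h\boldsymbol\xi,\nabla_hw_h)$. Using (2.2), and treating the state equation in the same way, we get

$$P_h(y_{tt}-u)+A_hR_hBy=P_hf,\qquad P_h(u_{tt}+y)+A_hR_h(B^*u+y)=g_h.$$

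Set $e_y=R_hy-y_h$ and $e_u=P_hu+\rho_1u-u_h$. Subtracting (2.8) gives

$$\partial_t^2e_y+A_hBe_y-e_u=\rho y_{tt}-\rho_1u,$$

$$\partial_t^2e_u+A_hB^*e_u+(I+A_h)e_y=\rho_1u_{tt}+\rho y-A_h\rho_2B^*u.$$

Here $e_y$ and $\partial_te_y$ vanish at $0$, while $e_u$ and $\partial_te_u$ vanish at $T$.

Expand in eigenfunctions of $A_h$ and apply Lemma 3.3 with

$$f_1=\rho y_t-e^{-t}\rho y_1,\qquad f_0=-\rho_1u-e^{-t}\rho y_1,\qquad g_1=\rho_1u_t,\qquad g_0=\rho y-A_h\rho_2B^*u.$$

Since $\|(I+A_h)^{-1/2}A_hw_h\|\le\|\nabla_hw_h\|$, this bounds $e_y$ and $e_u$ by the right side of (3.11). The triangle inequality finishes the proof. □

## 4. SUPERCONVERGENCE

Let $X_h$ be the space of piecewise polynomials of degree at most $k+1$ in each variable. Let $\tau^*$ be the union of the elements within a fixed number of layers of $\tau$. A *recovery operator* is a linear map $G_h:L^2(\Omega)\to X_h$ such that

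$$G_h=G_hP_h,\qquad\|G_hv\|_\tau\le C\|v\|_{\tau^*},\qquad G_hq=q\ \text{ for polynomials $q$ of total degree}\le k+1.$$

The least-squares operator of [12] used in [8] is of this kind, with $k=0$. By the Bramble–Hilbert lemma,

$$\|v-G_hv\|_\tau\le Ch_\tau^m\|D^mv\|_{\tau^*},\qquad0\le m\le k+2.\tag{4.1}$$

Such operators exist for every $k$ if each $\tau^*$ contains the patch $\Omega_z$ of an interior vertex $z$. We include the short argument; compare [13, 14] and, for $k=0$, [11].

Let $q$ have total degree at most $k+1$, and put $\boldsymbol\xi=(\phi_i\partial_iq)_{i=1}^d$. On simplices, each $\phi_i$ is the hat function of $z$. On boxes, it is the one-dimensional hat function in $x_i$. Then $\boldsymbol\xi\in H_0(\operatorname{div};\Omega_z)$ and $\operatorname{div}\boldsymbol\xi$ is piecewise of degree at most $k$. Therefore

$$c\|\nabla q\|_{\Omega_z}^2\le(\nabla q,\boldsymbol\xi)_{\Omega_z}=-(P_hq,\operatorname{div}\boldsymbol\xi)_{\Omega_z}\le Ch_\tau^{-1}\|P_hq\|_{\Omega_z}\|\nabla q\|_{\Omega_z},$$

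and so $\|q\|_{\Omega_z}\le C\|P_hq\|_{\Omega_z}$. One may thus take for $G_hv|_\tau$ the polynomial $q$ that minimizes $\|P_h(v-q)\|_{\Omega_z}$.

We consider three settings.

- **(a)** $\Omega$ is convex and $k=0$.
- **(b)** $\Omega$ is a box and $k\ge0$.
- **(c)** $d=2$, $k\ge0$, and $h_\tau\le Ch(\max_\tau\varrho)^{1-1/(2k+2)}$ for all $\tau$, where $\varrho$ is the distance to the set of corners of $\Omega$.

Setting (c) allows reentrant corners. Graded triangulations of this kind with $O(h^{-2})$ elements are classical [17].

**Lemma 4.1.** *In each of (a)–(c) we have $\dot H^2\subset Z$ and*

$$\|\nabla v-\Pi_h\nabla v\|\le Ch^{r-1}|v|_r\quad(2\le r\le k+2),\qquad\|\nabla v-P_h^0\nabla v\|\le Ch|v|_2,\tag{4.2}$$

$$\|v-G_hv\|\le Ch^r|v|_r\quad(0\le r\le k+2),\tag{4.3}$$

*where $P_h^0$ is the projection onto piecewise constants.*

**Proof.** By interpolation, it suffices to treat the endpoint values of $r$. The case $r=0$ of (4.3) is clear. In (a), $\dot H^2\subset H^2(\Omega)$ [18, Theorem 3.2.1.3]. In (b), $\dot H^m\subset H^m(\Omega)$ for all $m$, by cosine series. The standard local estimates then apply.

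In (c), $\dot H^2\subset H^{3/2+\varepsilon}(\Omega)$ for some $\varepsilon>0$ [19, Section 2.4]. Hence $\|\nabla v\|_{L^q}\le C|v|_2$ for some $q>4$. Hölder's inequality gives $\|\varrho^{-1/2}\nabla v\|\le C|v|_2$.

Let $v\in\dot H^m$ with $m\ge2$, and let $U$ be a ball of radius $c\varrho(x)$ centered at $x\in\overline\Omega$. For small $c$, the doubled ball $2U$ meets at most one side of $\Omega$. Reflect $v$ evenly across that side; this commutes with $\Delta$ on $D(A)$. With $l=\lfloor m/2\rfloor$, interior elliptic regularity gives

$$\|D^mv\|_U\le C\big(\varrho(x)^{1-m}\|\nabla v\|_{2U}+\|\nabla^{m-2l}\Delta^lv\|_{2U}\big).$$

Summing over a cover of bounded overlap, we obtain

$$\|\varrho^{m-3/2}D^mv\|\le C|v|_m.\tag{4.4}$$

If $\tau^*$ contains no corner, then $\varrho$ is comparable to a constant on $\tau^*$. The grading gives $h_\tau^{m-1}\le Ch^{m-1}\varrho^{m-3/2}$ for $2\le m\le k+2$. The local estimates and (4.4) give the required bounds on these elements.

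The remaining elements are bounded in number and satisfy $h_\tau\le Ch^{2k+2}$. On them, Hölder's inequality and scaling give

$$\|\nabla v\|_{\tau^*}+\|\Pi_h\nabla v\|_\tau\le C\big(h_\tau^{1/2}\|\nabla v\|_{L^4}+h_\tau\|\Delta v\|\big)\le Ch^{k+1}|v|_2.$$

Together with (4.1) for $m=1$, this completes the proof. □

**Lemma 4.2.** *In each of (a)–(c) the following statements hold.*

(i) *If $k\ge1$, then $\|\rho v\|\le Ch^r|v|_r$ for $2\le r\le k+2$.*

(ii) *If $k=0$, there is a splitting $\rho=\rho_1+\rho_2$ with $\|\rho_1v\|\le Ch^2|v|_2$ and $\|\nabla_h\rho_2v\|\le Ch^r|v|_{r+1}$ for $1\le r\le2$.*

(iii) *$\|D_h\boldsymbol\xi\|\le Ch^{k+2}\|\boldsymbol\xi\|_{k+2}$ for all $\boldsymbol\xi\in H^{k+2}(\Omega)^d$.*

*On a mesh of boxes, in any $\Omega$, we have $\|\nabla_hD_h\boldsymbol\xi\|\le Ch^{k+2}\|\boldsymbol\xi\|_{k+2}$, and hence (iii) holds as well.*

**Proof.** Given $w_h\in W_h^0$, let $w$ be the mean-free solution of $Aw=A_hw_h$. Then $|w|_2\le C\|A_hw_h\|$. Also $\|\nabla w\|^2=(\nabla_hw_h,\nabla w)$, so $\|\nabla w\|\le\|\nabla_hw_h\|$.

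The field $\Pi_h\nabla w-\nabla_hw_h\in\boldsymbol V_h$ is divergence-free, hence orthogonal to both $\nabla w$ and $\nabla_hw_h$. Therefore

$$\|\nabla w-\nabla_hw_h\|\le\|\nabla w-\Pi_h\nabla w\|\le Ch\|A_hw_h\|.\tag{4.5}$$

Put $\boldsymbol\eta=\Pi_h\boldsymbol\xi-\boldsymbol\xi$. For $k\ge1$, $\boldsymbol\eta$ has zero mean on each element, so

$$(D_h\boldsymbol\xi,A_hw_h)=(\boldsymbol\eta,\nabla_hw_h-P_h^0\nabla w)\le Ch\|\boldsymbol\eta\|\,\|A_hw_h\|.$$

This proves (i), and (iii) for $k\ge1$.

For $k=0$, write $D_h=D_h^1+D_h^2$, where the two parts take values in $W_h^0$ and

$$(D_h^1\boldsymbol\xi,A_hw_h)=(\boldsymbol\eta,\nabla_hw_h-\nabla w),\qquad(D_h^2\boldsymbol\xi,A_hw_h)=(\boldsymbol\eta,\nabla w).$$

Set $\rho_i=D_h^i\nabla$. By (4.5), $\|D_h^1\boldsymbol\xi\|\le Ch\|\boldsymbol\eta\|$. Integration by parts gives

$$(\boldsymbol\eta,\nabla w)=\big((I-P_h)\operatorname{div}\boldsymbol\xi,\,w-P_hw\big)+\int_{\partial\Omega}(\boldsymbol\eta\cdot\boldsymbol n)\,w.$$

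The first term is at most $Ch\|(I-P_h)\operatorname{div}\boldsymbol\xi\|\,\|\nabla_hw_h\|$. For $\boldsymbol\xi=\nabla v$ with $v\in\dot H^{r+1}$, the boundary term vanishes and $\|(I-P_h)Av\|\le Ch^{r-1}|v|_{r+1}$. This proves (ii).

For $\boldsymbol\xi\in H^2(\Omega)^d$, the function $-\boldsymbol\eta\cdot\boldsymbol n$ is the deviation of $\boldsymbol\xi\cdot\boldsymbol n$ from its mean on each boundary face. Since $\dot H^2\subset H^{3/2+\varepsilon}(\Omega)$, the boundary term is at most

$$Ch^2\|\nabla\boldsymbol\xi\|_{\partial\Omega}\|\nabla w\|_{\partial\Omega}\le Ch^2\|\boldsymbol\xi\|_2|w|_2.$$

This proves (iii) for $k=0$.

The last assertion rests on the well-known supercloseness of $\Pi_h$ on boxes. If $\boldsymbol\xi$ has total degree $k+1$ on a box $\tau$, then $\eta_i$ is a combination of Legendre polynomials of degree $k+1$ in the variables $x_l$, $l\ne i$. So $\boldsymbol\eta$ is orthogonal to the local Raviart–Thomas space. For general $\boldsymbol\xi$, the Bramble–Hilbert lemma then gives $|(\boldsymbol\eta,\boldsymbol v_h)|\le Ch^{k+2}\|\boldsymbol\xi\|_{k+2}\|\boldsymbol v_h\|$. Take $w_h=D_h\boldsymbol\xi$ in (2.1). □

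We can now prove the main result. Define

$$M_s^{\rm loc}=\sup_I\big(\|f\|_{L^2(I;\dot H^s)}+\|g\|_{L^2(I;\dot H^s)}\big)+|y_0|_{s+2}+|y_1|_{s+2},$$

where $I$ ranges over the subintervals of $J$ of length at most one. For time-independent data this quantity is bounded independently of $T$.

**Theorem 4.1.** *Assume one of (a)–(c), and let $G_h$ be a recovery operator. Let $T>0$, $0\le s\le k+2$, $\boldsymbol p_d\cdot\boldsymbol n=0$, and $M_s^{\rm loc}<\infty$. Let $\mathcal R_s$ be given by (1.4). Then, for every admissible weight, in particular for $\omega=1$,*

$$\|u-G_hu_h\|_{H^1_\omega(L^2)}+\|y-G_hy_h\|_{H^1_\omega(L^2)}+\|P_hu-u_h\|_{H^1_\omega(L^2)}\le C\,\mathcal R_s(h,T)\,M_s^\omega.\tag{4.6}$$

*Moreover,*

$$\max_{0\le t\le T}\|u(t)-G_hu_h(t)\|\le C\,\mathcal R_s(h,T)\,M_s^{\rm loc}.\tag{4.7}$$

*The constant is independent of $h$ and $T$. For $s=k+2$ we have $\mathcal R_s=h^{k+2}$, and in this case it suffices to measure $g$ in $\dot H^{k+1}$.*

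**Proof.** Denote the left side of (4.6) by $\mathcal E$. By (3.8) and (3.10),

$$\mathcal E\le CM_0^\omega.\tag{4.8}$$

The solutions depend on $(y_d,\boldsymbol p_d)$ only through $g$, so we may take $\boldsymbol p_d=0$ and $y_d=g$. By (4.8) and density, we may also assume that the data involve finitely many eigenfunctions of $A$. Then $y,u\in H^2(Z)$, and Theorem 3.1 applies.

We use the identity

$$u-G_hu_h=(u-G_hu)+G_h(P_hu-u_h)\tag{4.9}$$

and its analogue for $y$. Put $r=s+\nu$.

*Step 1: $k\ge1$.* Here $2\le r\le k+2$ and $\nu\le2$. Take $\rho_2=0$ in (3.11). By (4.3), Lemma 4.2(i), and (3.8),

$$\mathcal E\le Ch^r\big(\|u\|_{H^1_\omega(\dot H^r)}+\|y\|_{H^1_\omega(\dot H^r)}+\omega(0)|y_1|_r\big)\le Ch^s(hE)^\nu M_s^\omega.$$

*Step 2: $k=0$.* Here $1\le r\le2$ and $\nu\le1$. Use the splitting of Lemma 4.2(ii), which also gives $\|\rho v\|\le Ch^r|v|_{r+1}$. By (3.11), (4.3), (3.8), and (3.9),

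$$\begin{aligned}\mathcal E&\le Ch^2\|u\|_{H^1_\omega(\dot H^2)}+Ch^r\big(\|y\|_{H^1_\omega(\dot H^{r+1})}+\|B^*u\|_{L^2_\omega(\dot H^{r+1})}+\omega(0)|y_1|_{r+1}\big)\\&\le Ch^s\big((hE)^{2-s}+(hE)^\nu\big)M_s^\omega.\end{aligned}$$

Since $\nu\le2-s$ in Step 2, these two steps prove (4.6) when $hE\le1$. They also prove it for all $h$ and $T$ when $s=k+2$. That case uses Lemma 3.4 only with $\vartheta=0$, which gives the assertion about $g$.

*Step 3: $hE>1$.* Split the data into their spectral parts with $1+\lambda\le h^{-2}$ and $1+\lambda>h^{-2}$. The first part has $M_{k+2}^\omega\le h^{s-k-2}M_s^\omega$, and the second has $M_0^\omega\le h^sM_s^\omega$. Apply the case $s=k+2$ to the first and (4.8) to the second. This gives $\mathcal E\le Ch^sM_s^\omega$ and proves (4.6).

*Step 4: the pointwise bound.* Fix $t_0\in J$ and take

$$\omega(t)=\exp\big(-\delta\operatorname{dist}(t-t_0,T\mathbf Z)\big).$$

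This weight is admissible, and $\omega(t_0)=1$. Since $\omega(t)\le\sum_{l=-1}^1e^{-\delta|t-t_0-lT|}$, we have $M_s^\omega\le CM_s^{\rm loc}$. The error $v=u-G_hu_h$ vanishes at $T$, so

$$\|v(t_0)\|^2=-\int_{t_0}^T\frac d{dt}\big(\omega^2\|v\|^2\big)\,dt\le C\|v\|_{H^1_\omega(L^2)}^2.$$

Now (4.7) follows from (4.6). □

The next theorem needs no boundary condition on $\boldsymbol p_d$ and covers the original scheme (2.6).

**Theorem 4.2.** *Assume one of (a)–(c), or let $\mathcal T_h$ be a mesh of boxes in any $\Omega$. Let $G_h$ be a recovery operator.*

(i) *If $y,u\in H^2(H^{k+3})$, then*

$$\|u-G_hu_h\|_{H^1(L^2)}\le Ch^{k+2}\big(\|y\|_{H^1(H^{k+3})}+\|u\|_{H^1(H^{k+3})}+\|y_1\|_{k+3}\big).$$

(ii) *If $y_0,y_1\in H^{k+3}(\Omega)$ and $\boldsymbol p_d\in L^2(H^{k+2})$, then*

$$\|G_h\hat u_h-G_hu_h\|_{H^1(L^2)}\le Ch^{k+2}\Big((1+T)^{3/2}\big(\|y_0\|_{k+3}+\|y_1\|_{k+3}\big)+E_*\|\boldsymbol p_d\|_{L^2(H^{k+2})}\Big),$$

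*where $E_*=1$ on meshes of boxes and $E_*=e^{\gamma T}$ otherwise. In (a)–(c), the assumption $y_i\in H^{k+3}(\Omega)$ may be replaced by $y_i\in\dot H^{k+3}$, with the corresponding norms.*

**Proof.** For (i), combine (4.9), (4.1), Theorem 3.1 with $\omega=1$ and $\rho_2=0$, and Lemma 4.2(iii).

For (ii), Lemma 2.1 shows that $\hat u_h-u_h$ is the control of (2.8) with zero initial values, zero source, and $g_h$ replaced by $\rho y_0+t\rho y_1-A_hD_h\boldsymbol p_d$. We apply Lemma 3.2 to each mode. Since $\kappa\Lambda^{-1/2}\lambda\le\min\{\lambda^{1/2},E\}$, it gives

$$\|\hat u_h-u_h\|_{H^1(L^2)}\le C\|\rho y_0+t\rho y_1\|_{L^2(L^2)}+C\min\big\{\|\nabla_hD_h\boldsymbol p_d\|_{L^2(L^2)},\ E\|D_h\boldsymbol p_d\|_{L^2(L^2)}\big\}.$$

Lemma 4.2 and the boundedness of $G_h$ complete the proof. □

**Remark 4.1.** For $k=0$ on rectangles, (i) and (ii) together give the estimate of [8, Theorem 4.1] in $H^1(L^2)$. Apart from the norms of the solution and data, $T$ enters only through the factor $(1+T)^{3/2}$ on the initial values.

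For fixed $T$, Theorem 4.1 with $s=1$ and part (ii) give second order for the scheme of [8] on arbitrary shape-regular triangulations of a convex polygon. It suffices that $f,y_d\in L^2(H^1)$, $y_0,y_1\in\dot H^3$, and $\boldsymbol p_d\in L^2(H^2)$ with $\boldsymbol p_d\cdot\boldsymbol n=0$. No time derivatives of the data are needed.

## 5. SHARPNESS OF THE ESTIMATES

Let $T\ge1$, and fix $\beta\in C_c^\infty(0,1/2)$ with $\beta\ge0$ and $\|\beta\|=1$. Let $(y,u)$ solve the scalar system (3.5) with $f=\beta$ and $g=0$, and put $\mu(\lambda)=-(\beta,u)$.

**Lemma 5.1.** *For $\lambda\ge\lambda_*$ we have $\mu(\lambda)>0$ and $\mu(\lambda)^{-1}\le C(1+\Lambda E^{-2})$.*

**Proof.** From $(\beta+u,u)=-\Lambda\|y\|^2$ we get $\mu=\|u\|^2+\Lambda\|y\|^2$. For smooth $v$ vanishing near $T$, we have $(\beta,v)=(y,L^*v)-(u,v)$. Hence

$$(\beta,v)^2\le\mu\,\big(\|v\|^2+\Lambda^{-1}\|L^*v\|^2\big).$$

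Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Take $v=-w'$, where $w(t)=e^{-\sigma t}\chi(T-t)$. Then $L^*v=\mathcal P(-\partial_t)w$, which vanishes on $[0,T-1/2]$. Consequently

$$\|L^*v\|\le C\Lambda e^{-\sigma T},\qquad\|v\|\le C,\qquad(\beta,v)=\sigma(\beta,e_-)\ge c.$$

Thus $\mu>0$ and $\mu^{-1}\le C(1+\Lambda e^{-2\sigma T})$.

If $\lambda\ge T$, then $e^{-2\sigma T}\le e^2E^{-2}$ by (3.1). If $\lambda<T$, then $\Lambda e^{-2\sigma T}\le(1+T)e^{-2\sigma_*T}\le C$. □

**Theorem 5.1.** *Let $k\ge0$ and $0\le s\le k+2$. Suppose that $h_\tau\ge c_0h$ for all elements meeting a fixed ball $U$ with $\overline U\subset\Omega$. Then there are $c,h_0>0$ with the following property. For every $h\le h_0$ and $T\ge1$ there is a nonzero $f\in L^2(\dot H^s)$, supported in $0\le t\le1/2$, such that, with all other data zero, $\hat u_h=u_h$ and*

$$\|u-G_hu_h\|_{L^2(0,1;L^2)}\ge c\,\mathcal R_s(h,T)\,\|f\|_{L^2(\dot H^s)}\tag{5.1}$$

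*for every recovery operator $G_h$.*

**Proof.** We take $f=\beta(t)\varphi(x)$ with $\varphi$ mean-free. Then

$$\int_0^1\beta u\,dt=-\mu(A)\varphi,\qquad\|f\|_{L^2(\dot H^s)}=|\varphi|_s.\tag{5.2}$$

We allow complex $\varphi$. The squares of all norms and distances below add over real and imaginary parts, so one of the two parts gives a real example.

For small $h$, at least $ch^{-d}$ elements lie in $U$. Each contains an axis-parallel cube $Q_\tau$ of side $c_1h$, with $c_1\le1$, together with its concentric double.

Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $U$. For $h\le\ell\le1$, let $\psi$ be the mean-free part of $\chi(x)e^{ix_1/\ell}$. Then $|\psi|_r\le C\ell^{-r}$ for $0\le r\le k+4$. By Lemma 5.1,

$$|\mu(A)^{-1}\psi|_r\le C\ell^{-r}\big(1+(\ell E)^{-2}\big),\qquad0\le r\le k+2.\tag{5.3}$$

For $1\le m\le k+2$, consider the $m$th difference in $x_1$ with step $\eta=c_1h/(m+1)$. It annihilates polynomials of degree less than $m$ in $x_1$. Applied to $\psi$ in $Q_\tau$, it has modulus $|e^{i\eta/\ell}-1|^m\ge c(h/\ell)^m$. Hence every such polynomial $q$ satisfies

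$$\|\psi-q\|_{Q_\tau}\ge c\,(h/\ell)^mh^{d/2}.\tag{5.4}$$

First take $\varphi=\mu(A)^{-1}\psi$. Since $G_hu_h$ has values in $X_h$, (5.2) and (5.4) with $m=k+2$ give

$$\|u-G_hu_h\|_{L^2(0,1;L^2)}\ge\operatorname{dist}(\psi,X_h)\ge c(h/\ell)^{k+2}.$$

By (5.3), the ratio of this error to $|\varphi|_s$ is at least

$$\frac{c\,h^s(h/\ell)^{k+2-s}}{1+(\ell E)^{-2}}.$$

The choice $\ell=h$ gives $ch^s\min\{1,hE\}^2$. The choice $\ell=\max\{h,E^{-1}\}$ gives $ch^s\min\{1,hE\}^{k+2-s}$. This proves (5.1) unless $k=0$ and $s<1$.

In the remaining case $\nu=1$, and we take $\ell=\max\{h,E^{-1}\}$. For $\tau\subset U$ choose $b_\tau\in C_c^\infty(\tau)$ with $0\le b_\tau\le1$, $b_\tau=1$ on $Q_\tau$, and $|\nabla b_\tau|\le C/h$. Put

$$\varphi=\sum_{\tau\subset U}b_\tau(\psi-c_\tau),\qquad c_\tau=\frac{\int b_\tau\psi}{\int b_\tau}.$$

Then $P_h\varphi=0$, so $u_h=0$. Also $\|\varphi\|+h\|\nabla\varphi\|\le Ch/\ell$, whence $|\varphi|_s\le Ch^{-s}(h/\ell)$. By (5.4) with $m=1$, (5.3), and (5.2),

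$$c(h/\ell)^2\le\sum_{\tau\subset U}\int b_\tau|\psi-c_\tau|^2=(\varphi,\psi)\le\|\mu(A)\varphi\|\,\|\mu(A)^{-1}\psi\|\le C\|u\|_{L^2(0,1;L^2)}.$$

The ratio of the error to $|\varphi|_s$ is therefore at least $ch^s(h/\ell)=ch^s\min\{1,hE\}$. □

For the data in Theorem 5.1, both $M_s^{\rm loc}$ and $M_s^\omega$ with $\omega=1$ equal $\|f\|_{L^2(\dot H^s)}$. So, under the hypotheses of both theorems, (4.6) with $\omega=1$ and (4.7) are sharp in $h$ and $T$ simultaneously.

## 6. CONCLUSIONS

In settings (a)–(c), with a tangential flux target and meshes quasi-uniform in some ball, the worst-case error of the recovered control for scheme (2.5) is of exact size $\mathcal R_s(h,T)$ for $T\ge1$ and small $h$. Within the range $0\le s\le k+2$, order $k+2$ holds for a fixed horizon if and only if $s\ge\max\{k,1\}$. It holds uniformly in the horizon if and only if $s=k+2$.

The lower bounds use only the source term, and we do not claim that the assumptions on the other data are minimal. Time discretization and pointwise control constraints are not treated here.
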